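\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}
\title{Degenerate approximations of nonnegative tensors at almost every rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask for which ranks a real tensor fails, with positive probability, to have a best low-rank approximation. We show that in every format this happens at all ranks from two up to the expected generic rank, less a margin that is optimal up to a constant factor. For $n\times n\times n$ tensors the range is $2\le r\le n^2/3-O(n)$, and any fixed pattern of groups of diverging components can be prescribed. The results hold for positive data, and for Br\`egman divergences as well as least squares.
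\end{abstract}
\maketitle

\section{Dedication}

Both \textsc{parafac} \cite{Ha} and the study of its degenerate solutions \cite{KHL} go back to Richard Harshman, and this article is offered in his memory. It concerns a question that his work leaves behind: for which numbers of components is degeneracy a risk with noisy data?

In Section~\ref{sec:lim} we determine all the ways in which tensors of rank $r$ can approach a general two-factor degeneracy. In Section~\ref{sec:non} we deduce that the risk is present at almost every rank. Section~\ref{sec:groups} treats larger groups of diverging components, and Section~\ref{sec:aside} explains why some ranks must be left out.

\section{Introduction}

Let $V=\R^{d_1\times\dots\times d_k}$, where $k\ge3$ and $2\le d_1\le\dots\le d_k$. To fit a \textsc{parafac} model with $r$ components to $A\in V$ is to look for a tensor attaining
\begin{equation}\label{eq:inf}
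\inf\{\lVert A-Y\rVert^2 \mid \operatorname{rank}(Y)\le r\}.
\end{equation}
There may be no such tensor. Some components of the fit then grow without bound as the fit improves \cite{KHL,KDS}. Bini, Capovani, Lotti, and Romani \cite{BCLR} had put the same phenomenon to use in matrix multiplication.

Two remedies work at every rank. Lim and Comon \cite{LC} proved Harshman's conjecture that the infimum is attained when the data and the factors are nonnegative. Qi, Micha{\l}ek, and Lim \cite{QML} proved that over $\C$ it is attained for almost every $A$. Much less is known about when a remedy is needed. Noisy data avoid a set of measure zero, so the question is whether the real tensors for which \eqref{eq:inf} is not attained have positive volume.

De Silva and Lim \cite{dSL} showed that they do for $k=3$ and $r=2$, and gave individual examples for $r\le d_1$. Seigal and Sturmfels \cite{SS} studied rank two in any order. Stegeman treated arrays with two slices \cite{St2} and some small formats \cite{St1}. In these cases $r$ is at most one of the dimensions, and the components can be read from a space of slices; see also \cite{EDL}. But the generic rank of an $n\times n\times n$ tensor is about $n^2/3$, and we know of no result for most of this range. The obstacle is that one has to control \emph{every} sequence of rank-$r$ tensors converging to a proposed limit. The known explicit equations for such limits \cite{LO,DM} reach only ranks linear in $n$.

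Put
\[
N=d_1\cdots d_k,\qquad D=1+\sum\nolimits_{j\le k}(d_j-1),\qquad \delta=1+\sum\nolimits_{j<k}(d_j-1).
\]
Rank-one tensors depend on $D$ parameters, so $N/D$, rounded up, is the expected generic rank. Note that $\delta$ does not involve the largest dimension. We will prove that \eqref{eq:inf} is not attained on a nonempty open set of positive tensors whenever
\begin{equation}\label{eq:range}
2\le r\le \frac ND-\min\{6D,\,54\delta\},
\end{equation}
and also whenever the format is $n\times n\times n$ with
\begin{equation}\label{eq:cube}
n\ge7,\qquad 2\le r\le\frac{(n-3)^3}{3n-11}.
\end{equation}
For $n=100$ this covers all ranks from $2$ to $3158$, and the generic rank is $3356$. On our open set exactly two components diverge (Theorem~\ref{thm:main}). For $n\times n\times n$ tensors we can instead prescribe any fixed list of sizes for the diverging groups, still for $r$ up to $n^2/3-O(n)$ (Theorem~\ref{thm:groups}).

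The constant $54$ in \eqref{eq:range} cannot be replaced by any constant less than $1$. We do not classify the ranks beyond \eqref{eq:range}, but we show that in tall formats the answer there depends on the existence of nonsingular bilinear maps. We also give no estimate for the size of the open sets.

The proof uses no equations for border rank. The two-factor degeneracies form a set of codimension one among the limits of rank-$r$ tensors. We show that any unexpected way of approaching this set gives, with one exception that is excluded separately, a direction in which its second fundamental form has rank one. We then show that there is no such direction.

\section{Rank-one tensors and their tangents}\label{sec:tan}

Let $\Y$ be the manifold of rank-one tensors and $S_r$ the closure of the set of tensors of rank at most $r$. For an immersion into $V$ with tangent space $T$, the \emph{second fundamental form} $\II:T\times T\to V/T$ is its second derivative modulo $T$. The derivative of a tangent field $\ell$ in a direction $\ell'$ is $\II(\ell,\ell')$ modulo $T$.

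It is convenient to compute in an algebra. Given a rank-one tensor, call each of its factors $1$ and choose complements $\R^{d_j}=\R1\oplus U_j$. Setting $U_jU_j=0$ makes $V$ a commutative graded algebra whose unit is the given tensor. Its part of degree one is $U=U_1\oplus\dots\oplus U_k$. For $u=u_1+\dots+u_k\in U$,
\[
\exp(u)=(1+u_1)\otimes\dots\otimes(1+u_k),
\]
and the rank-one tensors near $1$ are the multiples of these. Hence at $x=1$ we have
\[
T_x=\R\oplus U,\qquad \II_x(u,s)=us\quad(u,s\in U).
\]
We write $L_x=\R x$. This line lies in the kernel of $\II_x$.

Let $v\in U$ have all $v_j\ne0$. Multiplication by $v$ is injective on $U$. Indeed $vs=0$ forces $s_j=c_jv_j$ with $c_i+c_j=0$ for all $i\neq j$, and $k\ge3$. It follows that
\[
(\lambda,u,v)\mapsto w=\exp(u)(\lambda+v)
\]
is an immersion of a space of dimension $2D-1$. Multiplication by $\exp(-u)$ is linear and preserves $\Y$, so we may always compute at $u=0$. There
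\[
T_w=\R\oplus U\oplus vU .
\]
If $\ell$ and $\ell'$ correspond to the variations $(\dot\lambda,\dot u,\dot v)$ and $(\dot\lambda',s,s')$, then
\begin{equation}\label{eq:IIw}
\II_w(\ell,\ell')=\dot us(\lambda+v)+\dot us'+\dot vs \pmod{T_w}.
\end{equation}
The plane $L_w=\spn\{1,v\}$ is given by $\dot u=0$, $\dot v\in\R v$, and it lies in the kernel of $\II_w$.

The tensor $w$ is a limit of tensors of rank two. For $q=\sigma^2>0$ put
\begin{equation}\label{eq:wq}
w_q=\Bigl(\frac\lambda2+\frac1{2\sigma}\Bigr)\exp(u+\sigma v)+\Bigl(\frac\lambda2-\frac1{2\sigma}\Bigr)\exp(u-\sigma v).
\end{equation}
This equals $\exp(u)(\lambda\cosh\sigma v+\sigma^{-1}\sinh\sigma v)$, which is a polynomial in $q$ and so is defined for all real $q$. We have $w_0=w$. At $u=0$, $q=0$, the derivative in $q$ is $v^3/6$ modulo $T_w$.

\begin{definition}
Let $x_1,\dots,x_t\in\Y$ and $W=T_w+T_{x_1}+\dots+T_{x_t}$. The configuration $(w,x_1,\dots,x_t)$ is \textbf{good} if
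\begin{enumerate}[\upshape(G1)]
\item the spaces $T_w,\ \R\exp(u)v^3,\ T_{x_1},\dots,T_{x_t}$ are independent;
\item for each $p\in\{w,x_1,\dots,x_t\}$ and each $\ell\in T_p\setminus L_p$, the map $\II_p(\ell,\cdot):T_p\to V/W$ has rank at least two.
\end{enumerate}
\end{definition}

Deleting some of the $x_i$ preserves goodness. Without $w$, and with rank at least one in (G2), this is the familiar test for identifiability \cite{CC,COV}.

In the rest of this section and in the next we work over $\C$. Goodness is then a Zariski open condition, because $\ell$ ranges over a projective space. \emph{General} means outside a proper algebraic subset. A property of general complex configurations holds for almost all real ones.

\begin{lemma}\label{lem:local}
Let $\delta\ge9$.
\begin{enumerate}[\upshape(a)]
\item For $\ell\in T_w\setminus L_w$, the map $\II_w(\ell,\cdot)$ has rank at least two modulo $T_w$.
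\item If $k\ge4$, $x$ is general, and $\ell\in T_x\setminus L_x$, then $\II_x(\ell,\cdot)$ has rank at least two modulo $T_x+T_w$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We first show that $aU$ has dimension at least two modulo $vU$ for every $a\in U\setminus\C v$.

Suppose $a_j\notin\C v_j$ for some $j$, and let $as=vs'$ with $s_j=0$. Reduce the $j$th mode modulo $v_j$. The components in the modes $j,l$ give $\bar a_j\otimes s_l=\bar s'_j\otimes v_l$ for all $l\ne j$. So $s$ is a multiple of $v-v_j$, and the dimension is at least $\delta-2$.

Otherwise each $a_j$ is a multiple of $v_j$. After subtracting a multiple of $v$ we have $a_1=0$ and $a_i\ne0$ for some $i$. On the space $\{s_1=s_i=0\}$, of dimension at least $(\delta-1)/2\ge4$, multiplication by $a$ is injective. If $as=vs'$ for such an $s$, then $v_1s'_l+s'_1v_l=0$ for all $l>1$, which confines $s'$ to a line. So the dimension is at least three.

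By \eqref{eq:IIw}, this settles the cases $\dot u\notin\C v$ and $\dot u=0$. If $\dot u$ is a nonzero multiple of $v$, the parts of degree three in \eqref{eq:IIw} fill $v^2U$. This space contains $v_1v_2U_3$ if $k=3$, and the independent vectors $v^2v_1,v^2v_2$ if $k\ge4$.

(b) Choose bases with $x=e_1^{\otimes k}$ and $1=e_2^{\otimes k}$. The values of $\II_x$, together with $T_x$, lie in the span of the basis tensors with at least $k-2$ indices equal to $1$. The space $T_w$ lies in the span of those with at least $k-2$ indices equal to $2$. These spans meet in dimension at most six. Now compute in the algebra with unit $x$, where $\ell$ is represented by some $a\in U$ with $a_j\neq0$. Multiplication by $a$ is injective on $\{s_j=0\}$. So the rank is at least $\delta-1\ge8$ modulo $T_x$, and at least two modulo $T_x+T_w$.
\end{proof}

\section{Existence of good configurations}\label{sec:good}

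We begin with three-way arrays, using two published facts. By Lickteig's theorem \cite{Li}, the tangent spaces at $t$ general rank-one $n\times n\times n$ tensors are independent if $n\ge4$ and $t\le n^3/(3n-2)$. By the trisecant lemma \cite{CC}, if $t\le(n-1)^2$, then the span of $t$ general rank-one $n\times n$ matrices contains no other rank-one matrices, up to scale.

Let $k=3$ and fix bases. In mode $j$, let $E_j$ be spanned by the first $e$ basis vectors and $E_j'$ by the rest. Call the corresponding indices \emph{inner} and \emph{outer}. Let $V_i$ be spanned by the basis tensors with exactly $i$ outer indices, and write $V_{\le i}=V_0+\dots+V_i$. Let $W_t$ be the sum of the tangent spaces at $t$ general points of $\Y$.

\begin{lemma}\label{lem:three}
Suppose that $t=0$, or that the format is $n\times n\times n$ with $n-e\ge4$ and $t\le(n-e)^3/(3(n-e)-2)$.
\begin{enumerate}[\upshape(a)]
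\item The sum $W_t$ is direct, and $W_t\cap V_{\le1}=0$.
\item There is a space $\Lambda_1\subseteq E_2'\otimes E_3'$, with finitely many rank-one matrices up to scale, such that the $E_1\otimes E_2'\otimes E_3'$ component of every element of $W_t\cap V_{\le2}$ lies in $E_1\otimes\Lambda_1$. The same holds in the other modes.
\item Let $x_i=e_i\otimes e_i\otimes e_i$ and $\ell_i\in T_{x_i}\setminus L_{x_i}$ for $i=1,\dots,h$, where $h\le e$. Let $F$ be spanned by the basis tensors with at least two indices in $\{h+1,\dots,e\}$. Then the images of the maps $\II_{x_i}(\ell_i,\cdot)$ span a space of dimension at least $\lceil h/2\rceil(d_1-e-1)$ modulo $F+\sum_iT_{x_i}+W_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let the general points be $a_l\otimes b_l\otimes c_l$, and denote outer parts by bars. Their tangent spaces project onto independent subspaces of $V_3$, by Lickteig's theorem. So if a sum of tangent vectors lies in $V_{\le2}$, its $l$th term lies in
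\[
E_1\otimes b_l\otimes c_l+a_l\otimes E_2\otimes c_l+a_l\otimes b_l\otimes E_3 .
\]
The matrices $\bar b_l\otimes\bar c_l$ are independent, and likewise for the other pairs of modes. Hence the direct sum of the displayed spaces projects injectively to $V_2$. This gives (a). It also gives (b), with $\Lambda_1=\spn\{\bar b_l\otimes\bar c_l\}$, by the trisecant lemma.

For (c), represent $\ell_i$ by vectors $u_1,u_2,u_3$ whose $i$th coordinates vanish. There are two kinds of index $i$.

Suppose some $u_j$ has a nonzero outer part, say $\bar u_2\neq0$. Varying the third factor by $s\in E_3'$ gives values in $V_{\le2}$ with component $e_i\otimes\bar u_2\otimes s$. By (b) these span at least $d_1-e-1$ dimensions modulo $V_{\le1}+W_t$. Their $V_2$ parts have inner index $i$, so the contributions of different $i$ are independent.

Otherwise all $u_j$ are inner, and we may suppose $(u_1,u_2)\neq0$. We obtain the values
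\[
(u_1\otimes e_i+e_i\otimes u_2)\otimes E_3'\subseteq V_1 .
\]
The basis tensors involved do not occur in $F+\sum_iT_{x_i}$, and each occurs for at most two values of $i$. Select one such $i$ and a nonzero entry of its matrix $u_1\otimes e_i+e_i\otimes u_2$, discard the other index using that entry, and repeat. This retains at least half of the indices of the second kind, with independent contributions of dimension at least $d_1-e$ each. By (a) they remain independent modulo $W_t$.
\end{proof}

For other formats we adapt a stationarity argument of Taveira Blomenhofer and Casarotti \cite{TBC}, which builds on work of {\AA}dlandsvik. Let a connected algebraic group $G$ act irreducibly on $V$, and fix finitely many $G$-orbits of subspaces of $V$. For a vector $\mathbf s$ of nonnegative integers, let $W(\mathbf s)$ be the sum of $s_j$ general members of the $j$th orbit, over all $j$. We write $\mathbf s+m$ for the vector obtained by adding $m$ to every entry. Part (a) below is essentially their argument. Part (b) is the extension that we need.

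\begin{lemma}\label{lem:stat}
Let $F\subseteq V$ be a fixed subspace.
\begin{enumerate}[\upshape(a)]
\item If $F$ has dimension at most $m$ modulo $W(\mathbf s)$, and $W(\mathbf s+m)\ne V$, then $F\cap W(\mathbf s)=0$.
\item Let $M:P\times Q\to V/F$ be a fixed bilinear map such that $M(p,\cdot)$ has rank at least two for all $p\ne0$. If $W(\mathbf s+\dim F+2\dim P)\ne V$, then $M(p,\cdot)$ has rank at least two modulo $F+W(\mathbf s)$ for all $p\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $K(W)$ be a subspace of a fixed space that depends constructibly on $W$ and increases with $W$. We claim that if $K(W(\mathbf s))$ and $K(W(\mathbf s+1))$ have the same dimension, then $K(W(\mathbf s))$ is the same for all general choices of the summands. To see this, pass from one general choice to another by replacing one summand at a time. Two consecutive choices are contained in a common general choice of type at most $\mathbf s+1$. All three give the same dimension, hence the same $K$.

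(a) Take $K(W)=F\cap W$. Starting from $\mathbf s$, its dimension can increase at most $m$ times. So for some $j\le m$ the space $F\cap W(\mathbf s+j)$ is constant. The vectors that lie in $W(\mathbf s+j)$ for a general choice form a proper $G$-invariant subspace, which must be zero. Hence $F\cap W(\mathbf s+j)=0$.

(b) Call $p$ \emph{bad} for $W$ if $M(p,\cdot)$ has rank at most one modulo $F+W$, and let $K(W)$ be the span of the bad vectors. For some $j\le\dim P$, the space $K=K(W(\mathbf s+j))$ is constant. Let $F'\supseteq F$ be the fixed subspace such that $F'/F$ is spanned by $M(K,Q)$. Since $K$ has a basis of bad vectors, $F'$ has dimension at most $\dim F+\dim P$ modulo $W(\mathbf s+j)$. By (a), $F'\cap W(\mathbf s+j)=0$. So for $p\in K$ the rank of $M(p,\cdot)$ does not drop modulo $W(\mathbf s+j)$. Therefore no nonzero vector is bad.
\end{proof}

\begin{proposition}\label{prop:good}
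Assume \eqref{eq:range} or \eqref{eq:cube}. For general $x_1,\dots,x_r$, the configuration $(w,x_1,\dots,x_r)$ is good.
\end{proposition}

\begin{proof}
By openness and symmetry, it suffices to find one configuration that satisfies (G1), and satisfies (G2) at $w$ and at $x_1$. When $k=3$ we use $e=3$ and bases with $1=e_2^{\otimes3}$ and $v_j=e_3$. We may take $x_1=e_1^{\otimes3}$ when we test (G2) at $x_1$. Then $T_w$ lies in the space $F$ of Lemma~\ref{lem:three}(c), with $h=1$.

\emph{Cubic formats.} Assume \eqref{eq:cube}. Lemma~\ref{lem:three}(a) gives (G1), and part (c) gives (G2) at $x_1$. For (G2) at $w$, take $U_j$ to be spanned by the basis vectors other than $e_2$, and use \eqref{eq:IIw}.

If neither $\dot u$ nor $\dot v$ has an outer part, the values lie in $V_{\le1}$. Then Lemmas~\ref{lem:local}(a) and \ref{lem:three}(a) apply. If $\dot u$ has an outer part $\bar a\ne0$, say in the second mode, let $s=0$ and let $s'$ range over $E_3'$. If only $\dot v$ has one, exchange the roles of $s$ and $s'$. In both cases the values lie in $V_{\le2}$ and their components fill $e_2\otimes\bar a\otimes E_3'$. By Lemma~\ref{lem:three}(b) the rank is at least $n-4$.

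\emph{The margin $6D$.} Put $N'=N/d_k$. Since $D^2\ge4(\delta-1)d_k$ and $N/D\le N'$, inequality \eqref{eq:range} forces $N'>24(\delta-1)$. As $N'\le2^{\delta-1}$, this gives $\delta\ge9$. For $k=3$ it also gives $d_1\ge7$. So (G2) holds at $w$ modulo $T_w$, and at a general $x_1$ modulo $T_{x_1}+T_w$. This is Lemma~\ref{lem:local}, or Lemma~\ref{lem:three}(c) with $t=0$.

Apply Lemma~\ref{lem:stat} to $G=\prod_j\mathrm{GL}(d_j)$ and the orbit of tangent spaces. For (G1) use part (a), with $F=T_{x_1}$ and with $F=T_w+\C v^3$. For (G2) use part (b) with
\[
(F,P)=(T_w,\ T_w/L_w)\quad\text{and}\quad(F,P)=(T_{x_1}+T_w,\ T_{x_1}/L_{x_1}).
\]
In each case the required increment is less than $6D$. If $r\le N/D-6D$, then fewer than $r+6D$ tangent spaces cannot span $V$, and we are done. This covers \eqref{eq:range} when $d_k<2\delta$.

\emph{The margin $54\delta$.} Let $d_k\ge2\delta$ and $r\le N/D-54\delta$. We split the last mode, as in \cite{AOP}. Write $V=V'\otimes C$ and $C=\bigoplus_bC_b$, where $n_b=\dim C_b$ satisfies $\delta\le n_b<2\delta$. Arrange that $1,v_k\in C_1$ and that the other blocks lie in $U_k$. Put $D_b=\delta+n_b-1$.

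Take $x_i=y_i\otimes c_i$, with $y_i\in V'$ general of rank one and $c_i$ general in one of the blocks. Assign at most $\lceil rn_b/d_k\rceil$ points to block $b$, and assign $x_1$ to block $1$. Then $T_{x_i}$ is the direct sum of the tangent space within its own block and the spaces $y_i\otimes C_b$ in the other blocks. Likewise $T_w$ is the direct sum of its counterpart in block $1$ and the spaces $\spn\{1,v-v_k\}\otimes C_b$, $b>1$.

We apply Lemma~\ref{lem:stat} in $V'\otimes C_b$ with two orbits, the tangent spaces and the spaces $y\otimes C_b$. With $6D_b$ further members of each orbit, the sum has dimension at most
\[
rn_b+\Bigl(\frac{rn_b}{d_k}+1\Bigr)(\delta-1)+6D_b(D_b+n_b)<n_b\Bigl(\frac{rD}{d_k}+54\delta\Bigr)\le n_bN'.
\]
Here we used $D_b<2n_b$ and $D_b\le3\delta-2$. So increments up to $6D_b$ are allowed. Part (a) gives (G1) block by block. Part (b), applied in block $1$ as before, gives (G2) for vectors $\ell$ lying in that block.

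Now let $\ell\in T_{x_1}$ vary the last factor by a vector with a nonzero component $c\in C_b$, $b>1$. Pairing $\ell$ with variations of $y_1$ gives values whose components in block $b$ fill $T_{y_1}\otimes c$. At $w$ we obtain $T_1\otimes c$ in the same way, where $T_1\subseteq V'$ is the tangent space at $1$. To see this, vary $s'$ in \eqref{eq:IIw} if $\dot u$ has a component in $C_b$, and vary $s$ if only $\dot v$ does. These spaces have dimension at least $\delta-3$ modulo
\[
F=\spn\{y_1,1,v-v_k\}\otimes C_b .
\]
Part (b) with $P=C_b$ needs an increment of at most $5n_b$, and completes the proof. When testing at $w$, we omit $y_1$ from $F$ and count it among the general members.
\end{proof}

\section{Limits of rank-$r$ tensors}\label{sec:lim}

We return to the reals. We use standard semialgebraic geometry \cite{BCR}: semialgebraic choice, dimension theory, and Whitney stratifications. A \emph{Nash} map is one that is analytic and semialgebraic. Every semialgebraic map is Nash on a dense open set.

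Call $(y_1,\dots,y_r)\in\Y^r$ \emph{regular} if the spaces $T_{y_i}$ are independent. In our ranges, regular tuples are dense. Let $\mathcal Z$ be the closure of the set of triples
\[
\Bigl(\sum\nolimits_iy_i,\ \spn\{y_1,\dots,y_r\},\ \bigoplus\nolimits_iT_{y_i}\Bigr)\in V\times\mathrm{Gr}(r,V)\times\mathrm{Gr}(rD,V)
\]
given by regular tuples. If $(X,L',T')\in\mathcal Z$, then $X\in L'\subseteq T'$ and $L'\subseteq S_r$. The next lemma says that Terracini's lemma survives in the limit.

\begin{lemma}\label{lem:terr}
Let $\theta\mapsto(X(\theta),L'(\theta),T'(\theta))\in\mathcal Z$ be a Nash map on an open set, and let $\ell(\theta)\in L'(\theta)$ be a Nash section. Then every partial derivative of $\ell$ lies in $T'(\theta)$.
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the set of pairs $(\ell,H)\in V\times V$ such that, for some $y\in\Y^r$, we have $\ell\in\spn\{y_i\}$ and $H\perp T_{y_i}$ for all $i$. Consider the one-form $\omega=\langle H,d\ell\rangle$. Take a Whitney stratification of $\overline{\mathcal C}$ compatible with $\mathcal C$.

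On a dense open subset of any stratum in $\mathcal C$ we can write $\ell=\sum\lambda_iy_i$ with Nash functions $\lambda_i,y_i$. Differentiating shows that $\omega$ vanishes on that stratum. Every other stratum lies in the closure of one of these, so $\omega$ vanishes on it by Whitney's condition (a). Hence the pullback of $\omega$ by any Nash map into $\overline{\mathcal C}$ is zero. Apply this to $(\ell(\theta),H(\theta))$, where $H(\theta)$ is the projection of an arbitrary fixed vector onto $T'(\theta)^\perp$.
\end{proof}

Assume \eqref{eq:range} or \eqref{eq:cube}. Let $\theta=(\lambda,u,v,x_3,\dots,x_r)$ range over a small semialgebraic open set $\Theta$ of good configurations, and put
\[
X(\theta)=w+x_3+\dots+x_r,\qquad W=T_w\oplus\bigoplus\nolimits_iT_{x_i},\qquad L=L_w\oplus\bigoplus\nolimits_iL_{x_i}.
\]
The map $X$ is an immersion with tangent space $W$, of dimension $rD-1$. Its second fundamental form is the sum of the forms of the summands. So $L$, which has dimension $r$, lies in its kernel. By (G2), $\II(\ell,\cdot)$ has rank at least two for every $\ell\in W\setminus L$.

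\begin{proposition}\label{prop:span}
For $\theta$ in a dense subset of $\Theta$, every $(X(\theta),L',T')\in\mathcal Z$ has $L'=L(\theta)$.
\end{proposition}

\begin{proof}
Suppose not. Then on some open set there is a Nash choice of $(X(\theta),L'(\theta),T'(\theta))\in\mathcal Z$ with $L'\ne L$ and $\dim(L'\cap W)$ constant. Lemma~\ref{lem:terr}, applied to $\ell=X$, gives $W\subseteq T'$. Thus $\dim T'/W=1$.

Suppose first that $L'\subseteq W$. Any $\ell\in L'$ extends to a Nash section of $L'$, whose derivatives lie in $T'$. So $\II(\ell,\cdot)$ has rank at most one, and $\ell\in L$. This gives $L'=L$, a contradiction.

Otherwise choose a local Nash section $z(\theta)\in L'\setminus W$, and put
\[
f(\theta,\sigma)=X(\theta)+\sigma z(\theta)\in S_r .
\]
The partial derivatives of $f$ lie in $T'(\theta)$, and they span it for small $\sigma$. So $f$ is an immersion of dimension $rD$ with tangent space $T'(\theta)$. Sections of $L'$ have derivatives in $T'$, and sections of $L$ have derivatives in $W$. Hence $L+L'$ lies in the kernel of the second fundamental form of $f$. This kernel therefore has dimension greater than $r$.

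But $\dim S_r=rD$. By Proposition~\ref{prop:good}, outside a subset of smaller dimension $S_r$ is a manifold whose points are sums $y_1+\dots+y_r$ with $(w,y_1,\dots,y_r)$ good. At such a point (G2) shows that the kernel is $\spn\{y_i\}$, of dimension $r$. The image of $f$ contains such a point, which is again a contradiction.
\end{proof}

To pass from spans to components, we use the upper semicontinuity of length in the following form. Suppose that subspaces $L_n$ converge to $L'$. Suppose that each $L_n$ contains $\nu$ distinct points of the projective variety $\mathbb P\Y$, all converging to an isolated point of the complex scheme $\mathbb PL'\cap\mathbb P\Y$. Then this scheme has length at least $\nu$ at that point.

Fix $\theta_*$ as in Proposition~\ref{prop:span}, and define
\[
\Phi(\theta,q)=w_q+x_3+\dots+x_r .
\]
By (G1), $\Phi$ embeds a small closed ball $B$ centered at $(\theta_*,0)$.

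\begin{proposition}\label{prop:chart}
There is a neighborhood $\mathcal U$ of $X(\theta_*)$ with the following property. If $y_1,\dots,y_r$ have rank at most one and their sum lies in $\mathcal U$, then the sum is $\Phi(\theta,q)$ for some $(\theta,q)\in B$ with $q>0$. Moreover, the $y_i$ are the two terms of \eqref{eq:wq} and the tensors $x_3,\dots,x_r$ given by $\theta$, in some order.
\end{proposition}

\begin{proof}
We may assume $u=0$ at $\theta_*$. We first determine $\mathbb PL\cap\mathbb P\Y$.

Let $y=\ell_0+\sum\alpha_ix_i$ have rank one, where $\ell_0\in L_w$. Let $\xi$ be an endomorphism of one mode that kills the corresponding factor of $y$. Then $\xi\ell_0\in T_w$ and $\xi x_i\in T_{x_i}$. By (G1), $\xi$ kills each summand of $y$. As this holds for all such $\xi$, each summand is a multiple of $y$. So $y$ is proportional to $1$ or to some $x_i$.

The intersection is reduced at $x_i$, because $T_{x_i}\cap L=L_{x_i}$. At $1$ its only tangent direction is $v$. Its length there is two, since a greater length would require $v^2\in L+T_1$, contrary to (G1). So the total length is $r$.

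Now take a sequence of regular tuples whose sums converge to $X(\theta_*)$. By compactness and Proposition~\ref{prop:span}, their spans converge to $L$. Pass to a subsequence along which all $r$ directions converge. By semicontinuity of length, exactly one tends to each $x_i$, and exactly two tend to $1$.

Write these two directions as $\exp(u_n\pm\sigma_nv_n)$, with $u_n\to0$, $\sigma_n\to0$, and $\lVert v_n\rVert=\lVert v\rVert$. Every limit of $v_n$ lies in $U\cap L=\R v$, so we may assume $v_n\to v$. The tensors
\[
\exp(u_n)\cosh\sigma_nv_n,\qquad \exp(u_n)\,\sigma_n^{-1}\sinh\sigma_nv_n,
\]
and the other $r-2$ terms, suitably normalized, converge to the basis $1,v,x_3,\dots,x_r$ of $L$. Hence the coefficients of the sum in these bases converge as well. The coefficient of the second tensor tends to $1$, and we absorb it into $v_n$ and $\sigma_n$. The tuples then have the stated form, with parameters tending to $(\theta_*,0)$.

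This proves the proposition for regular tuples, with a suitable open $\mathcal U$. Any other tuple with sum in $\mathcal U$ is a limit of regular ones. Their terms stay bounded, so by \eqref{eq:wq} their parameters $q$ stay away from zero. The conclusion passes to the limit because $B$ is compact.
\end{proof}

\section{Nonexistence of globally optimal solution on an open set}\label{sec:non}

As in \cite{LC}, we allow measures of proximity other than norms. A \emph{loss} is a function $\Delta(A,Y)\in[0,\infty]$, defined for entrywise positive $A$ and all $Y\in V$, with two properties:
\begin{enumerate}[(i)]
\item Near the diagonal it is finite and $C^2$. It vanishes on the diagonal, and there its Hessian in $Y$ is positive definite.
\item If $A_n\to A$ with $A$ positive, and $\Delta(A_n,Y_n)\to0$, then $Y_n\to A$.
\end{enumerate}
Weighted least squares is a loss. So are the Kullback--Leibler and Itakura--Saito divergences. More generally, so is any Br\`egman divergence on the positive orthant with a $C^3$ generator whose Hessian is positive definite. We set these divergences equal to $\infty$ outside their domains.

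The \emph{excess} of a fit $Y$ is $\Delta(A,Y)$ minus the infimum of $\Delta(A,\cdot)$ over tensors of rank at most $r$.

\begin{lemma}\label{lem:corner}
Let $\Phi(\theta,q)$ be a smooth embedding of a closed ball centered at the origin, where $q$ may be a vector. Assume that $X=\Phi(0,0)$ is positive and that $\Phi(\theta,0)\in S_r$ for all $\theta$. Assume also that, for some vector $\kappa$, every tensor of rank at most $r$ near $X$ is of the form $\Phi(\theta,q)$ with $\langle\kappa,q\rangle\ge\lVert q\rVert>0$.

Then for every loss there is a nonempty open set of positive tensors $A$ with no best rank-$r$ approximation. For each such $A$ there are $\theta(A)$ and $c>0$ such that every fit of small excess $\varepsilon$ is $\Phi(\theta,q)$ with
\[
\lVert q\rVert+\lVert\theta-\theta(A)\rVert^2\le\varepsilon/c .
\]
\end{lemma}

\begin{proof}
Put $h_A=\Delta(A,\Phi(\cdot))$. The Hessian $H$ of $h_X$ at the origin is positive definite. Shrink the ball so that $h_A$ is uniformly strongly convex on it for all $A$ near $X$. By (ii), when $A$ is close enough to $X$, every fit of small excess lies in the image of this smaller ball and satisfies the hypothesis on $q$.

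Let $\theta(A)$ minimize $h_A(\cdot,0)$. It is an interior point and depends continuously on $A$. Put
\[
\gamma(A)=\nabla_qh_A(\theta(A),0).
\]
Choose $p$ with $Hp=-(0,\kappa)$, and consider $A=\Phi(\eta p)$ for small $\eta>0$. The gradient of $h_A$ vanishes at $\eta p$, so at the origin it equals $\eta(0,\kappa)+o(\eta)$. It follows that $\theta(A)=o(\eta)$ and $\gamma(A)=\eta\kappa+o(\eta)$.

Fix a small $\eta$. The inequality $\lVert\gamma(A)-\eta\kappa\rVert<\eta/2$ then holds on a nonempty open set of positive tensors near $X$. For $A$ in this set and $\langle\kappa,q\rangle\ge\lVert q\rVert$, strong convexity gives
\[
h_A(\theta,q)-h_A(\theta(A),0)\ge\tfrac12\eta\lVert q\rVert+c'\lVert\theta-\theta(A)\rVert^2
\]
with $c'>0$. Since $\Phi(\theta(A),0)\in S_r$, the infimum is $h_A(\theta(A),0)$. It is not attained, because $q\ne0$ for every fit of small excess.
\end{proof}

Positivity of $X$ costs nothing. If $X\ne0$, choose covectors, one in each mode, on which $X$ takes a positive value. In dual bases whose members are all close to these covectors, every entry of $X$ is positive. Such a change of bases preserves rank.

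\begin{theorem}\label{thm:main}
Assume \eqref{eq:range} or \eqref{eq:cube}, and fix a loss. There is a nonempty open set of positive tensors $A\in\R^{d_1\times\dots\times d_k}$ that have no best approximation of rank at most $r$.

For each such $A$, as the excess $\varepsilon$ of a fit with $r$ components tends to zero, $r-2$ of the components converge. The other two have norms at least a constant times $\varepsilon^{-1/2}$, and the cosine of the angle between them tends to $-1$.
\end{theorem}

\begin{proof}
Change bases so that $X(\theta_*)$ is positive. By Proposition~\ref{prop:chart}, Lemma~\ref{lem:corner} applies with $\kappa=1$. In a fit of excess $\varepsilon$ we have $0<q\le\varepsilon/c$ and $\theta\to\theta(A)$. The behavior of the components is then read from \eqref{eq:wq}.
\end{proof}

By \cite{LC}, every tensor in this open set has a best nonnegative rank-$r$ approximation in every norm. So at all of these ranks, positivity of the data alone does not give existence, even almost surely. The constraint on the factors is needed.

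\section{Larger groups of diverging components}\label{sec:groups}

Diverging components are also observed in groups of three or more, and in several groups at once. Stegeman \cite{St3} describes the limits by a three-way Jordan form. We now show that every fixed list of group sizes occurs with positive probability at almost every rank.

\begin{theorem}\label{thm:groups}
Let $m_1,\dots,m_p\ge2$ and $m=m_1+\dots+m_p$. There is a constant $C=C(m)$ such that the following holds for every loss, whenever
\[
m\le r\le n^2/3-Cn .
\]
A nonempty open set of positive $n\times n\times n$ tensors have no best approximation of rank at most $r$. For each of them, as the excess $\varepsilon$ tends to zero, $r-m$ components converge and the rest diverge in $p$ groups of sizes $m_1,\dots,m_p$. The components of the $j$th group become proportional, their sum converges, and each has norm at least a constant times $\varepsilon^{-(m_j-1)/2}$.
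\end{theorem}

\begin{proof}
By taking $C$ large we may assume that $n$ is large in terms of $m$. Write $V=V'\otimes\R^n$, where $V'=\R^{n\times n}$. For a rank-one tensor $y$, let $y'\in V'$ be the product of its first two factors.

\emph{Step 1: rank $m$.} Let $J_0$ have one Jordan block of each size $m_j$, with distinct real eigenvalues. Consider the tensors with slices
\[
Y_l=\begin{bmatrix}I\\P\end{bmatrix}Z\,g_l(J)\begin{bmatrix}I\\Q\end{bmatrix}^{\top},\qquad l=1,\dots,n .
\]
Here $P,Q$ are $(n-m)\times m$ matrices, $Z$ is near $I$, and $J$ is near $J_0$. The $g_l$ are polynomials of degree less than $m$, with $g_1(s)=1$ and $g_2(s)=s$. We take $g_l(s)$ near $s^{l-1}$ for $l\le m$. The parameters can be recovered smoothly from the slices, so these tensors form a manifold $\mathcal M$ of dimension $mD$.

Let a tensor of rank at most $m$ be close to a point of $\mathcal M$. Its leading $m\times m$ blocks $Z_l$ have $Z_1$ invertible, and the matrices $Z_1^{-1}Z_l$ are simultaneously diagonalizable over $\R$. Since $J=Z_1^{-1}Z_2$ is nonderogatory, it has distinct real eigenvalues, and the other matrices are polynomials in it. So the tensor lies in $\mathcal M$. Conversely, a tensor in $\mathcal M$ whose $J$ has distinct real eigenvalues has rank $m$. Its components correspond to the spectral projectors of $J$.

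Near the $j$th eigenvalue of $J_0$, the characteristic polynomial $\chi$ of $J$ has a factor
\[
(s-a_j)^{m_j}+q_{j2}(s-a_j)^{m_j-2}+\dots+q_{jm_j}.
\]
The map $J\mapsto\chi$ is a submersion at a nonderogatory matrix. So $q=(q_{jl})$ is part of a coordinate system on $\mathcal M$, and $\mathcal N=\{q=0\}$ lies in $S_m$. If the roots $\alpha_i$ of the factor are real, then $\sum_i(\alpha_i-a_j)^2=-2q_{j2}$. Hence $\lVert q\rVert$ is at most a constant times $-\sum_jq_{j2}$.

The projector for a root $\alpha$ is $\operatorname{adj}(\alpha I-J)/\chi'(\alpha)$. As $q\to0$, the numerators within a group tend to one nonzero matrix, and $\lvert\chi'(\alpha)\rvert=O(\lVert q\rVert^{(m_j-1)/2})$. This gives the behavior claimed for the groups, once we know that $\lVert q\rVert=O(\varepsilon)$.

\emph{Step 2: limits of slices.} Let $\theta=(X_0,x_1,\dots,x_{r-m})\in\mathcal N\times\Y^{r-m}$, and put $X(\theta)=X_0+\sum x_i$. The tensor $X_0$ lies in a product $E^0_1\otimes E^0_2\otimes E^0_3$ of $m$-dimensional spaces. Every tangent vector to $\mathcal M$ at $X_0$ has at most one outer index with respect to these spaces. By Lemma~\ref{lem:three}(a), for almost all $\theta$ the sum map on $\mathcal M\times\Y^{r-m}$ is an immersion at $\theta$. In particular $X$ is an immersion there, and its tangent space $W$ has dimension at least $rD-m$. Let $\Lambda_0\subseteq V'$ be the span of the slices of $X_0$, and put
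\[
\Lambda=\Lambda_0+\spn\{x_1',\dots,x_{r-m}'\}.
\]

We claim that the following holds for almost all $\theta$. Suppose that the sums of regular tuples $(y_i)$ converge to $X(\theta)$, and that $\mu$ is a limit of linear combinations of at most $m+1$ of the $y_i'$. Then $\mu\in\Lambda$.

Suppose not. The failure is a semialgebraic condition. So on an open set there are Nash choices of a matrix $\mu\notin\Lambda$ of rank at most $m+1$, and of a triple $(X,L',T')\in\mathcal Z$, with $\mu\otimes\R^n\subseteq T'$. Lemma~\ref{lem:terr} gives $W\subseteq T'$, with codimension at most $m$. Hence
\[
\Gamma=\{\gamma\in\R^n\mid\mu\otimes\gamma\in W\}
\]
has dimension at least $n-m$, which we may take to be constant.

Differentiate a section $\ell=\mu\otimes\gamma$ with $\gamma\in\Gamma$. The derivative of $\mu$ has rank at most $2(m+1)n$, which bounds the dimension of the set of matrices of rank at most $m+1$. The other term of the derivative of $\ell$ lies in $T'$. So $\II(\ell,\cdot)$ has rank at most $2(m+1)n+m$.

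Let $I$ be the set of $i$ for which the component of $\ell$ in $T_{x_i}$ lies outside $L_{x_i}$, and put $h=5(m+1)$. Suppose $\lvert I\rvert\ge h$. Apply Lemma~\ref{lem:three}(c) to $h$ of these points, with $e=m+h$ and with $E_j$ spanned by their factors and $E_j^0$. For almost all $\theta$ it shows that $\II(\ell,\cdot)$ has rank at least $\frac h2(n-m-h-1)$. This contradicts the upper bound when $n$ is large. So $\lvert I\rvert<h$.

Take $\gamma$ general in $\Gamma$, so that $I$ is as large as possible. Then $\gamma$ lies outside the span $E$ of $E_3^0$ and the third factors of the $x_i$, $i\in I$. The tangent space of $\mathcal M$ lies in $\Lambda_0\otimes\R^n+V'\otimes E_3^0$. Therefore
\[
\mu\otimes\gamma\in\Lambda\otimes\R^n+V'\otimes E .
\]
A functional on the third mode that kills $E$ but not $\gamma$ now gives $\mu\in\Lambda$. This contradiction proves the claim.

\emph{Step 3: splitting the decomposition.} Fix a $\theta$ with general $x_i$ for which the claim holds. We compute the scheme of rank-one matrices in $\mathbb P\Lambda$. Write an element of $\Lambda$ as $\mu_0+\sum\alpha_ix_i'$ with $\mu_0\in\Lambda_0$. Its outer block, with respect to $E_1^0$ and $E_2^0$, is $\sum\alpha_i\bar x_i'$.

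By the trisecant lemma, a rank-one element has at most one $\alpha_i\ne0$. If it has one, then $\mu_0=0$, since its rank is $1+\operatorname{rank}\mu_0$. The scheme is reduced at $x_i'$. Indeed the tangent space at $x_i'$ meets $\Lambda_0$ trivially, and the other $x'_l$ are general, hence independent modulo the sum of these two spaces.

Near a point of $\mathbb P\Lambda_0$, the $2\times2$ minors express the outer block through products of entries of the two off-diagonal blocks. These entries are linear in the $\alpha_i$. So the ideal of the $\alpha_i$ equals its square, and it vanishes by Nakayama's lemma.

Finally, after a change of bases, $\Lambda_0$ is the direct sum of the spaces of $m_j\times m_j$ Hankel matrices $(z_{a+b})_{a,b\ge0}$ with $z_l=0$ for $l\ge m_j$. A rank-one element lies in a single summand and has $z_0\neq0$. With $z_0=1$, the equations become $z_l=z_1^l$ and $z_1^{m_j}=0$. So the $j$th summand contains one point of length $m_j$, and this scheme spans the summand. The total length is $r$.

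Now take regular tuples whose sums converge to $X(\theta)$, and assume that the directions of the $y_i'$ converge. These directions are distinct, by regularity. Apply the claim and semicontinuity of length to sets of at most $m+1$ directions with a common limit. Each point of the scheme attracts at most as many directions as its length, and hence exactly as many. The limiting span of each cluster contains the whole scheme at its point. So it equals the line through $x_i'$ or the corresponding summand of $\Lambda_0$.

These limiting spans are independent. Consequently the sums of the clusters converge separately. Thus $r-m$ of the terms converge to the $x_i$, and the sum of the other $m$ converges to $X_0$. By density of regular tuples, the same holds for all tuples.

By Step 1, every tensor of rank at most $r$ near $X(\theta)$ is therefore the sum of a tensor of rank $m$ in $\mathcal M$ near $X_0$ and of rank-one tensors near the $x_i$. Make $X(\theta)$ positive by a change of bases. Lemma~\ref{lem:corner} applies to the sum map on $\mathcal M\times\Y^{r-m}$, with $\langle\kappa,q\rangle$ a large multiple of $-\sum_jq_{j2}$. It gives $\lVert q\rVert=O(\varepsilon)$, and the theorem follows.
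\end{proof}

\section{Aside: the remaining ranks and symmetric tensors}\label{sec:aside}

The margin in \eqref{eq:range} cannot be removed. Write $V=V'\otimes\R^{d_k}$ and $N'=\dim V'$, and regard $A$ as an $N'\times d_k$ matrix. The next statement extends an argument of Stegeman \cite{St2} for two slices. The role of real points in linear sections is known from the study of typical ranks \cite{SMS,RSW}.

\begin{proposition}\label{prop:tall}
Let $d_k\ge N'$ and $N'-\delta+2\le r<N'$. For almost every $A$, a best rank-$r$ approximation in the Frobenius norm exists if and only if the span of the $r$ leading left singular vectors contains a real rank-one tensor of $V'$.
\end{proposition}

\begin{proof}
By Bertini's theorem, a general $r$-dimensional subspace $\Lambda\subseteq V'$ meets the complex rank-one tensors transversally, in an irreducible variety that spans it. If this variety has a real point, its real points are Zariski dense, so they span $\Lambda$. For almost every $A$ the singular values are distinct, and every span of $r$ left singular vectors is general in this sense. So if the leading span has a real point, the Eckart--Young truncation has tensor rank $r$ and is optimal.

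For the converse, let $\mathcal G$ be the set of $r$-dimensional subspaces containing a real rank-one tensor. Those that meet the rank-one tensors transversally at a real point are interior to $\mathcal G$ and dense in it. Hence $\Lambda\otimes\R^{d_k}\subseteq S_r$ for every $\Lambda\in\mathcal G$.

A best approximation lies in $\Lambda\otimes\R^{d_k}$ for some $\Lambda$ spanned by real rank-one tensors. This $\Lambda$ maximizes $\lVert P_\Lambda A\rVert$ over $\mathcal G$, where $P_\Lambda$ is the orthogonal projection. Take two independent rank-one tensors in $\Lambda$. The subspaces through either one lie in $\mathcal G$, and the tangent spaces of these two families span that of the Grassmannian. So $\Lambda$ is a critical point on the Grassmannian, that is, a span of singular vectors. It is then general, hence interior to $\mathcal G$, hence a local maximum. The only local maximum is the leading span.
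\end{proof}

For $k=3$, it follows that nonexistence has positive probability in this range exactly when there is a bilinear map $\R^{d_1}\times\R^{d_2}\to\R^{d_1d_2-r}$ without zero divisors. Deciding when such maps exist is a classical open problem. For $4\times4\times16$ tensors, the quaternions give positive probability at $r=11$ and $r=12$, while the probability is zero for $r\ge13$.

Now take $d_1=2^a$ and $d_2=2^a+1$. The variety of rank-one matrices has odd degree $\binom{d_1+d_2-2}{d_1-1}$, so every subspace in Proposition~\ref{prop:tall} has a real point. Best approximations then exist almost surely at $r=N'-\delta+2$. Since $N/D\to N'$ as $d_3\to\infty$, the constant $54$ in \eqref{eq:range} cannot be lowered below $1$.

Lastly, Theorem~\ref{thm:main} also holds for symmetric tensors of order $k\ge3$ on $\R^n$ and symmetric rank, in the range
\[
2\le r\le\frac1n\binom{n+k-1}{k}-6n,\qquad n\ge5 .
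\]
Here the algebra of Section~\ref{sec:tan} is the polynomial algebra on a space $U$ of dimension $n-1$, truncated above degree $k$. We have $D=n$, and $G=\mathrm{GL}(n)$ acts irreducibly. We replace $X$ by $-X$ if necessary before making it positive.

The argument for the margin $6D$ and Sections~\ref{sec:lim} and \ref{sec:non} apply as written, once Lemma~\ref{lem:local} is checked. For part (a), $aU$ has dimension $n-2$ modulo $vU$ when $a\notin\C v$, and $v^2U$ has dimension $n-1$. For part (b), take $x=e_1^k$ and let $w$ involve only $e_2$ and $e_3$. For $a\neq0$ not involving $e_1$, the forms $e_1^{k-2}ae_l$ with $l\ge4$ are independent modulo $T_x+T_w$.

\end{document}
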